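\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\TV{\mathrm{TV}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cM{\mathcal{M}}
\def\cS{\mathcal{S}}
\def\hf{\hat f}
\def\tf{\tilde f}

\title{Additive Trend Filtering with Large Radii and Many Components:\\
$L_2$ Error Bounds and the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider additive trend filtering with $n$ samples and $d$ independent inputs, when the $k$th derivative of each component has total variation at most $\delta$. With $a=(2k+2)/(2k+3)$, Sadhanala and Tibshirani bounded its squared $L_2$ error by a multiple of $dn^{-a}\delta^2$, provided $d\delta\lesssim n^a$. We prove a stronger oracle inequality for the same estimator, and for their general regularizers, that needs only $d\lesssim n$. For $k\ge1$ it replaces $\delta^2$ by the optimal $\delta^{2/(2k+3)}$ throughout their range, with no sup norm constraint. We also treat the penalized estimator in growing dimension. Further, for noise level $\sigma\le\delta\sqrt n$, we show that the minimax risk is of exact order
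$$
d\,(\sigma^2/n)^{a}\delta^{2/(2k+3)}+d\,\delta^2(d/n)^{2k+2}+d\,\delta^2n^{-(2k+1)}.
$$
The last two terms, missing from the earlier lower bound, persist without noise. The main tool is a comparison of the empirical and $L_2$ norms of additive functions. For $d$ slightly above $\sqrt n$ its remainder is optimal up to constants, and for smaller $d$ up to logarithms.
\end{abstract}

\section{Introduction}

An additive model explains responses $Y^i$ by inputs $X^i\in[0,1]^d$ through
$$
Y^i=\mu+\sum_{j=1}^d f_{0j}(X^i_j)+\epsilon^i,\qquad i=1,\ldots,n.
$$
One hopes that fitting it costs no more than $d$ univariate regressions. We ask how far this is true for the error at a new input, when the number of components and their roughness may both be large.

\subsection{Review: additive trend filtering}

Given a seminorm $J$ and linear spaces $\cS_j$ of univariate functions, Sadhanala and Tibshirani (2019), henceforth ST, study the problems
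\begin{gather}
\min_f\ \frac12\sum_{i=1}^n\big(Y^i-\bar Y-f(X^i)\big)^2\quad\text{subject to}\quad J(f_j)\le\delta,\ \ j=1,\ldots,d,\label{con}\\
\min_f\ \frac12\sum_{i=1}^n\big(Y^i-\bar Y-f(X^i)\big)^2+\lambda\sum_{j=1}^dJ(f_j).\label{pen}
\end{gather}
In both, $f=\sum_jf_j$, and each $f_j\in\cS_j$ has empirical mean zero. The leading example is $J(g)=\TV(g^{(k)})$. It gives additive locally adaptive regression splines when $\cS_j$ is unrestricted, and additive trend filtering when $\cS_j$ is the space $\cH_j$ of falling factorial functions (recalled in Appendix \ref{app:tf}).

Suppose the inputs have independent coordinates and the unit ball of $J$ has entropy exponent $w\in(0,2)$. For total variation, $w=1/(k+1)$. The main result of ST for growing $d$, their Theorem 2, shows that if $\delta\ge1$ and $n\ge n_0(d\delta)^{1+w/2}$, then with high probability every solution of \eqref{con} obeys
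\begin{equation}\label{old}
\|\hf-f_0\|_2^2\le2\|\tf-f_0\|_2^2+24\|\tf-f_0\|_n^2+c\,dn^{-2/(2+w)}\delta^2
\end{equation}
for all feasible $\tf$. Their minimax lower bound has $\delta^{2w/(2+w)}$ in place of $\delta^2$. They point out that sup norm bounds on the truth and the fit would close the gap, and suggest that such bounds should not be needed (their Remarks 7 and 11). Their theorem for \eqref{pen} concerns fixed $d$ and the empirical norm.

\subsection{The limitations of existing bounds}

Fast rates in growing dimension were obtained for kernel classes by Raskutti et al.\ (2012) and Suzuki and Sugiyama (2013). Tan and Zhang (2019) and Haris et al.\ (2022) cover bounded variation, using an extra sparsity penalty. The closest of these to our work is Tan and Zhang, who allow dependent inputs and, by retuning, recover the dependence on the radius found by Suzuki and Sugiyama. Their fast $L_2$ rates come with growth conditions. For example, Proposition 1(ii) of their arXiv version requires at least $d(1+\delta)=o(\sqrt n)$ when all components are active. The recent minimax theory of Ferrere et al.\ (2026) and the asymptotic equivalence of Jirak et al.\ (2026) also restrict the growth of $d$.

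The difficulty lies in passing from the empirical norm to the $L_2$ norm. Arguments based on contraction or sup norm entropy (e.g., van de Geer 2014) pay for the sup norm, which grows with $\delta$ and $d$. The small-ball method of Mendelson (2015) avoids this cost. However, it needs functions to be comparable to their $L_2$ norm on a set of constant probability, and a narrow spike of bounded variation is not.

\subsection{Summary of contributions}

\begin{itemize}
\item In Section \ref{sec:norms}, we compare the two norms by a chaining argument adapted to sums of independent terms, and show that the remainder is essentially sharp.
\item In Section \ref{sec:bounds}, we strengthen \eqref{old} under the assumptions of ST, improving its dependence on $\delta$ and relaxing the sample size condition to $n\ge n_0d$. We also bound the $L_2$ error of \eqref{pen} for growing $d$.
\item In Section \ref{sec:minimax}, we determine the minimax risk up to constants. For $k\ge1$, trend filtering attains the lower bound of ST throughout the range of \eqref{old}. For $k=0$ and large $\delta$, no estimator does.
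\end{itemize}

\section{Comparing the empirical and $L_2$ norms}\label{sec:norms}

\subsection{Notation and assumptions}

Let $Q$ be the input distribution and $Q_n$ the empirical distribution. We write $Qf$ and $Q_nf$ for means, $\|\cdot\|_2$ and $\|\cdot\|_n$ for the corresponding $L_2$ norms, and $\langle\cdot,\cdot\rangle_n$ for the empirical inner product. The following are Assumptions A3, B1 and C1--C3 of ST.

\begin{assumption}[\textbf{Inputs}]\label{A}
The $X^i$ are i.i.d.\ from $Q=Q_1\times\cdots\times Q_d$. Each $Q_j$ has a density on $[0,1]$ with values in $[b_1,b_2]$, where $b_1>0$.
\end{assumption}

\begin{assumption}[\textbf{Responses}]\label{B}
We have $Y^i=\mu+f_0(X^i)+\epsilon^i$, where $f_0$ is arbitrary apart from the normalization $Q_nf_0=0$. The vector $\epsilon$ is independent of the inputs, and $\E\exp(v^T\epsilon)\le\exp(\sigma^2v^Tv/2)$ for all $v\in\mathbb R^n$.
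\end{assumption}

\begin{assumption}[\textbf{Regularizer}]\label{C}
The seminorm $J$ acts on $k$ times weakly differentiable functions and vanishes on polynomials of degree $k$. The oscillation of $g^{(k)}$ is at most $LJ(g)$. For some $w\in(0,2)$, the class $\cB=\{g:J(g)\le1,\ \|g\|_\infty\le1\}$ has log covering number at most $K\gamma^{-w}$ at each radius $\gamma$, in the empirical norm of any finite set of points.
\end{assumption}

Functions are defined pointwise, so for $k=0$ oscillation and total variation are pointwise too. As usual, we take suprema of empirical processes to be measurable. By the \emph{TV case} we mean that $J(g)\ge\TV(g^{(k)})$ and $w=1/(k+1)$. This includes total variation itself, which satisfies Assumption \ref{C} (Mammen 1991; Corollary 1 of ST), and the Sobolev seminorm $(\int|g^{(k+1)}|^2)^{1/2}$.

Constants $C,c_0,c_1,c_2,d_0,n_0$ depend only on $b_1,b_2,k,L,K,w$. In particular they do not depend on $\sigma$, which may be zero.

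\subsection{The comparison inequality}

For $D\in\{1,d\}$, let
$$
\cA_D(\delta)=\Big\{\sum_{j=1}^df_j:\ \sum_{j=1}^dJ(f_j)\le d\delta,\ \ \max_jJ(f_j)\le D\delta\Big\}.
$$
The choice $D=1$ suits \eqref{con}, and $D=d$ suits \eqref{pen}. Define the \emph{sampling term}
\begin{equation}\label{rho}
\varrho_D^2=d\Big(\frac dn\Big)^{2/w}+
\begin{cases}
D^{1/(k+1)}\big(d\log^2n/n\big)^{2k+1}&\text{in the TV case},\\[2pt]
D\,d^{\max(w,1)}\log^3n/n&\text{in general}.
\end{cases}
\end{equation}
Our first result is proved in Appendices \ref{app:prelim} and \ref{app:norms}.

\begin{theorem}\label{thm:norms}
Assume \ref{A} and \ref{C}. If $\varrho_D^2\le d/n_0$, then with probability at least $1-1/n$, every $f\in\cA_D(1)$ satisfies
\begin{equation}\label{compare}
\|f\|_2^2\le2\|f\|_n^2+C\varrho_D^2,\qquad
\sum_{j=1}^d\|f_j-Qf_j\|_n^2\le2\|f\|_2^2+C\varrho_D^2 .
\end{equation}
\end{theorem}

For $D=1$, the hypothesis holds once $n/d$ exceeds a constant. The same is true for $D=d$ in the TV case with $k\ge1$. Parts (a) and (b) of the next result, proved in Appendix \ref{app:sharp}, show that both terms of $\varrho_1^2$ are needed, apart from the logarithm.

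\begin{proposition}\label{prop:sharp}
Let $Q$ be uniform, $J(g)=\TV(g^{(k)})$, and $d_0\le d\le n$. Fix $A\ge1$. For each of the following properties, with probability at least $1/2$ some $h\in\cA_1(1)$ has it:
\begin{itemize}
\item[(a)] $\|h\|_n=0$ and $\|h\|_2^2\ge c_0\,d(d/n)^{2k+2}$;
\item[(b)] $\|h\|_2^2\ge A\|h\|_n^2+c_A(d/n)^{2k+1}$, where $c_A>0$ depends only on $A,k$;
\item[(c)] $\|h\|_n=0$ and $\|h\|_2^2\ge c_0\,d^{(2k+1)/(k+1)}n^{-(2k+1)}$.
\end{itemize}
\end{proposition}

\section{Error bounds}\label{sec:bounds}

\subsection{Error bounds for a general regularizer}

For $\delta>0$, define the \emph{noise term}
$$
r^2=d\,(\sigma^2/n)^{2/(2+w)}\delta^{2w/(2+w)}.
$$
The division of the error into a noise term and a noise-free term follows Mendelson (2015). The next two theorems are proved in Appendix \ref{app:main}, and the first is our main result. In both, the $\cS_j$ are any linear subspaces of the domain of $J$, and may depend on the inputs.

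\begin{theorem}\label{thm:con}
Assume \ref{A}, \ref{B}, \ref{C}. Let $n\ge n_0d$, $\delta\ge\sigma/\sqrt n$ and $c\ge c_1$. With probability at least $1-e^{-c_2c}-1/n$, every solution $\hf$ of \eqref{con} and every feasible $\tf$ satisfy
\begin{equation}\label{new}
\|\hf-f_0\|_2^2\le2\|\tf-f_0\|_2^2+6\|\tf-f_0\|_n^2+c\,r^2+c_1\delta^2\varrho_1^2 .
\end{equation}
\end{theorem}

\begin{remark}[\textbf{Comparison with the earlier bound}]\label{rem:old}
Fix $\sigma>0$, and let $\delta\ge1$ and $n\ge n_0(d\delta)^{1+w/2}$, as in \eqref{old}. Then $r^2=O(1)$, so
$$
\delta^2d(d/n)^{2/w}=r^2(r^2/\sigma^2)^{2/w}=O(r^2).
$$
The second term of $\varrho_1^2$ is smaller than $dn^{-2/(2+w)}$ by a power of $n$, because $d\le n^{2/(2+w)}$ and $w<2$. Thus \eqref{new} gives \eqref{old} with $\delta^2$ replaced by $\delta^{2w/(2+w)}+n^{-c_0}\delta^2$.
\end{remark}

\begin{theorem}\label{thm:pen}
Assume \ref{A}, \ref{B}, \ref{C}. Let $\varrho_d^2\le d/n_0$, $\delta\ge\sigma/\sqrt n$ and $c\ge c_1$, and choose $\lambda$ so that
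\begin{equation}\label{lambda}
\cE:=\lambda d\delta/n\ \ge\ c\,r^2+c_1\delta^2\varrho_d^2 .
\end{equation}
With probability at least $1-e^{-c_2c}-1/n$, every solution $\hf$ of \eqref{pen} satisfies
$$
\|\hf-f_0\|_2^2\le2\|\tf-f_0\|_2^2+C\cE
$$
for all feasible $\tf$ with $\sum_jJ(\tf_j)\le d\delta$ and $\|\tf-f_0\|_n^2\le\cE$.
\end{theorem}

When the noise term dominates, the smallest $\lambda$ allowed by \eqref{lambda} has the usual univariate order, whatever the value of $d$.

\subsection{Error bounds for trend filtering}

From now on $a=(2k+2)/(2k+3)$. For $k\ge2$, falling factorial functions are only piecewise $k$ times differentiable, so trend filtering needs an extra interpolation step. It is given in Appendix \ref{app:tf}.

\begin{corollary}\label{cor:tf}
Assume \ref{A}, \ref{B}, with $f_0=\sum_jf_{0j}$. Let $J(g)=\TV(g^{(k)})$, and let the $\cS_j$ be unrestricted or equal to $\cH_j$. For $n\ge n_0d$, $\delta\ge\sig\
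ma/\sqrt n$ and $c\ge c_1$, each statement below holds with probability at least $1-e^{-c_2c}-2/n$.
\begin{itemize}
\item[(a)] If $\TV(f_{0j}^{(k)})\le\delta$ for all $j$, then every solution of \eqref{con} satisfies
\begin{equation}\label{tf}
\|\hf-f_0\|_2^2\le C\bigg\{c\,d\Big(\frac{\sigma^2}n\Big)^a\delta^{\frac2{2k+3}}+d\delta^2\Big(\frac dn\Big)^{2k+2}+\delta^2\Big(\frac{d\log^2n}n\Big)^{2k+1}\bigg\}.
\end{equation}
\item[(b)] Suppose only that $\sum_j\TV(f_{0j}^{(k)})\le d\delta$, and if $k=0$ suppose also that $n\ge n_0d\log^2n$. Then every solution of \eqref{pen}, with equality in \eqref{lambda}, satisfies \eqref{tf} with its last term multiplied by $d^{1/(k+1)}$.
\end{itemize}
\end{corollary}

\subsection{The minimax rate}\label{sec:minimax}

We use the setting of the lower bounds in ST. The proof is in Appendix \ref{app:minimax}.

\begin{theorem}\label{thm:minimax}
Let $Q$ be uniform and $J(g)=\TV(g^{(k)})$. Let $Y^i=f_0(X^i)+\epsilon^i$, with i.i.d.\ $N(0,\sigma^2)$ errors independent of the inputs. For $n\ge n_0d$ and $0\le\sigma\le\delta\sqrt n$,
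\begin{equation}\label{minimax}
\inf_{\hf}\sup_{f_0\in\cA_1(\delta)}\E\|\hf-f_0\|_2^2\ \asymp\
d\Big(\frac{\sigma^2}n\Big)^a\delta^{\frac2{2k+3}}+d\delta^2\Big(\frac dn\Big)^{2k+2}+\frac{d\delta^2}{n^{2k+1}},
\end{equation}
with constants depending only on $k$.
\end{theorem}

The first term is the lower bound of ST. The second is the positive solution of $x=d(x/n)^a\delta^{2/(2k+3)}$, which reflects that the unexplained signal acts as noise. Han (2023) studies this effect for Gaussian linear designs. The third is $d$ times the classical squared error of univariate recovery from point values (Math\'e 1991).

\begin{remark}[\textbf{Optimality of additive trend filtering}]
The bound \eqref{tf} matches \eqref{minimax} up to constants in each of the following cases.
\begin{itemize}
\item[(i)] $k\ge1$, anywhere in the range of \eqref{old}. Indeed, $\delta^{2a}d^{2k}\le(d\delta)^{2k}\le n^{2ka}$ there. So, up to logarithms, the last term of \eqref{tf} is at most $n^{-(2k+1)/(2k+3)}$ times the first.
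\item[(ii)] $d\ge\sqrt n\log^{2k+1}n$, for any $k$ and any $\sigma\le\delta\sqrt n$. The last term is then at most the second.
\item[(iii)] $\delta/\sigma$ is bounded, for any $k$ and any $d\le n/n_0$. The last term is at most $d\delta^2\log^{4k+2}n/n$, and the first is at least of order $d\delta^2n^{-a}$.
\end{itemize}
For $k\ge1$, the penalized estimator is also optimal in case (iii). The ratio of its last term to $d\delta^2n^{-a}$ increases with $d$, while the ratio to the second term decreases. At $d=n^a$ both ratios equal $n^{-(2k-1)/(2k+3)}\log^{4k+2}n$.
\end{remark}

\begin{remark}[\textbf{The case $k=0$}]
Here \eqref{tf} is always within a factor $\log^2n$ of \eqref{minimax}. For fixed $\sigma$ and $\delta\gg n^{1/4}$, the term $d\delta^2/n$ exceeds the lower bound of ST in order. That lower bound is therefore not tight, even inside the range of \eqref{old}.
\end{remark}

\begin{remark}[\textbf{The remaining regime}]\label{rem:gap}
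For $k\ge1$, $d\lesssim\sqrt n$ and very small $\sigma/\delta$, a polynomial gap remains between \eqref{tf} and \eqref{minimax}. Some gap is unavoidable in a result about every solution of \eqref{con}. Take $\sigma=0$, $f_0=0$ and unrestricted $\cS_j$. Then $\delta h$ is a solution, for $h$ as in Proposition \ref{prop:sharp}(c). If $d\le n^{1/(2k+2)}$, its error exceeds the minimax risk by a factor of order at least $d^{k/(k+1)}$. The upper bound in Theorem \ref{thm:minimax} accordingly uses a different estimator.
\end{remark}

\section{Discussion}

The minimax risk of an additive model is $d$ times the univariate risk until the total error reaches the noise variance. Beyond that point it grows like $d^{2k+3}$. When $\delta/\sigma$ is bounded, constrained additive trend filtering is optimal on both sides of this transition, and so is the penalized version for $k\ge1$.

Two questions remain. We have not determined whether a suitably tuned penalized fit is optimal in the regime of Remark \ref{rem:gap}. We have also kept the independence assumption of ST. It enters mainly through Lemma \ref{lem:link}, and it would be useful to extend that lemma to weakly dependent inputs.

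\appendix
\section{Appendix}

\subsection{Preliminaries for the proof of Theorem \ref{thm:norms}}\label{app:prelim}

On an interval of length $\omega\le1$, a function $g$ is within $C\omega^kJ(g)$ of a polynomial of degree $k$. Equivalence of norms on polynomials then gives
\begin{equation}\label{sup}
\|g\|_\infty\le C\big(\omega^kJ(g)+\omega^{-1/2}\|g\|_2\big),\qquad0<\omega\le1 .
\end{equation}

We also need sup norm covers of $\cB$ on finite sets. If $s$ points are shattered by $\cB$ with margin $\gamma$, the Varshamov--Gilbert lemma gives $e^{s/8}$ functions that are $\gamma$-separated in the empirical norm of those points. Hence $s\le C\gamma^{-w}$. Alon et al.\ (1997) show that, on $N$ points, a class bounded by 1 has sup norm entropy at most $C(1+s)\log^2(2N/\gamma)$ at radius $\gamma\le1$, where $s$ is its shattering dimension at a margin proportional to $\gamma$. Therefore
\begin{equation}\label{fat}
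\text{the sup norm entropy of $\cB$ on any $N$ points is at most }C\gamma^{-w}\log^2(2N/\gamma).
\end{equation}

The next lemma controls one link of a chain. Its key feature is that the clipping level $T$ does not multiply the $L_2$ length $\alpha$ of the link. The exponential inequality in its proof is a variant of the self-normalization method of Bercu and Touati (2008).

\begin{lemma}\label{lem:link}
Let $P$ be a product measure, and $P_n$ the empirical measure of $n$ i.i.d.\ draws from $P$. Let $h,h'$ be additive, with $P$-centered components and $L_2(P)$ norms at most $2R$. Suppose that $y=h-h'$ has $Py^2\le\alpha^2$ and $\max_j\|y_j\|_{L_\infty(P)}\le\beta$. For $T\ge R$ and $x>0$, put $F(h)=\min(|h|,T)$, $U=F(h)+F(h')$ and
$$
\Lambda=R(\alpha+\beta)\sqrt{x/n}+\min\big\{T\beta x/n,\ R\beta\sqrt{dx/n}\big\}.
$$
Then with probability at least $1-4e^{-x}$,
$$
\big|(P_n-P)\big(F(h)^2-F(h')^2\big)\big|\le C\big(1+P_nU^2/R^2\big)\Lambda,\qquad|P_ny|\le C\Lambda/R .
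$$
\end{lemma}

\begin{proof}
The second bound is the better of the Bernstein and Hoeffding bounds for the $nd$ independent summands. For the first, let $\xi=F(h)^2-F(h')^2$, so that $|\xi|\le U|y|$ and $U\le2T$.

We begin by showing that, for nondecreasing $\Psi\ge0$,
\begin{equation}\label{decouple}
P\big[h^2\Psi(|y|)\big]\le3\,Ph^2\cdot\big(P\Psi(V)^2\big)^{1/2},\qquad V=|y|+2\beta .
\end{equation}
Write $h^2=\sum_jh_j^2+\sum_{j\ne l}h_jh_l$. Resampling coordinate $j$ changes $y$ by at most $2\beta$, and yields a copy of $y$ independent of $h_j$. Hence $P[h_j^2\Psi(|y|)]\le Ph_j^2\cdot P\Psi(V)$. The products $h_jh_l$, $j<l$, are orthogonal, so the off-diagonal sum has $L_2(P)$ norm at most $\sqrt2Ph^2$. Cauchy--Schwarz now gives \eqref{decouple}.

Consider either of two choices of parameters:
$$
\text{(i) }s=\alpha+\beta,\ \ 0<\theta\le1/(256T\beta);\qquad\text{(ii) }s=\beta\sqrt d,\ \ \theta>0 .
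$$
In case (i), Bernstein's inequality gives $P(V>u)\le C\exp(-\min\{u^2/s^2,u/\beta\}/16)$. In case (ii), Hoeffding's inequality gives $P(V>u)\le C\exp(-u^2/(16s^2))$. Put $\omega(u)=\min\{u^2/(128s^2),2\theta Tu\}$. In both cases $PV^8\le Cs^8$ and $P(V>u)\le Ce^{-8\omega(u)}$, so that $Pe^{4\omega(V)}\le C$. Thus $\Psi(u)=u^2e^{\omega(u)}$ satisfies $P\Psi(V)^2\le Cs^4$.

For real $z$ and $v\ge0$,
$$
e^{z-v}\le(1+z)_++\tfrac12z^2e^{|z|-v}\le1+z+z^2e^{(|z|-v)_+}.
$$
Take $z=\pm\theta\xi$ and $v=32\theta^2s^2U^2$, for which $(|z|-v)_+\le\omega(|y|)$. Since $U^2\le2h^2+2h'^2$, \eqref{decouple} yields
$$
P\exp\big(\pm\theta\xi-32\theta^2s^2U^2\big)\le1\pm\theta P\xi+\theta^2P\big[U^2\Psi(|y|)\big]\le\exp\big(\pm\theta P\xi+C\theta^2s^2R^2\big).
$$
By Markov's inequality, with probability at least $1-2e^{-x}$,
$$
|(P_n-P)\xi|\le C\theta s^2(R^2+P_nU^2)+x/(n\theta).
$$
Choose $\theta=\sqrt{x/n}/(sR)$, lowered to $1/(256T\beta)$ if necessary in case (i). Use case (i) if the first entry of the minimum in $\Lambda$ is the smaller one, and case (ii) otherwise.
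\end{proof}

\subsection{Proof of Theorem \ref{thm:norms}}\label{app:norms}

We chain in two metrics at once, as in Talagrand (2014). Let $R^2=C_0\varrho_D^2$. We choose $C_0$ large and then $n_0$ large, which also makes $n$ large. Constants $C$ in this proof do not depend on $C_0$ until the last step. We have $n^{-1/w}\le R\le\sqrt d$.

Let $\cK$ be the set of $h\in\cA_D(1)$ with $Q$-centered components and $\|h\|_2\le R$. By independence, $\sum_j\|h_j\|_2^2\le R^2$. By \eqref{sup},
\begin{equation}\label{u}
u_j:=J(h_j)+\|h_j\|_\infty\le C\big(J(h_j)+\|h_j\|_2\big),\qquad\sum_ju_j\le Cd .
\end{equation}

\paragraph{Passing to a finite distribution.}
Let $N$ be a large fixed power of $n$. For each $j$, draw $N$ points from $Q_j$, with empirical measure $P_j$, and let $P=P_1\times\cdots\times P_d$. A sample of size $n$ from $P$ is an i.i.d.\ sample from $Q$, conditionally on no point being selected twice. Repeats have probability at most $dn^2/N\le n^{-3}$. We may therefore assume that the inputs are drawn from $P$.

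Dudley's bound gives $\E\sup_{\cB}(|(P_j-Q_j)g|+|(P_j-Q_j)g^2|)\le CN^{-1/2}$. Put $\bar h=\sum_j(h_j-Ph_j)$. Using $u_j\le Cn$, $R\ge n^{-1/w}$ and Markov's inequality, we get, with probability at least $1-n^{-3}$,
\begin{equation}\label{ghost}
|Ph|\le R/100,\qquad\big|P\bar h^2-\|h\|_2^2\big|\le R^2/100,\qquad\text{for all }h\in\cK .
\end{equation}
Fix such a $P$, and let $\bar\cK=\{\bar h:h\in\cK\}$. Set
$$
T=C\big(R+R^{2k/(2k+1)}D^{1/(2k+1)}\big)\ \text{ in the TV case},\qquad T=C(R+D)\ \text{ in general}.
$$
By \eqref{sup}, we can arrange that $T\ge20\max(R,\|\bar h_j\|_\infty)$ for all $h,j$. Independence gives $P\bar h^4\le3(P\bar h^2)^2+\max_j\|\bar h_j\|_\infty^2P\bar h^2$. Hence clipping has little effect on second moments:
\begin{equation}\label{bias}
0\le P\bar h^2-PF(\bar h)^2\le P\bar h^4/(4T^2)\le R^2/100 .
\end{equation}

\paragraph{Bounding the $L_2$ entropy.}
By \eqref{u}, the vector of integers $v_j=\max(1,\lceil u_j\rceil)$ takes at most $e^{Cd}$ values. Given this vector, cover $v_j\cB$ in $L_2(P_j)$ at radius $\alpha(v_j/\sum_lv_l)^{1/2}$. After centering, the errors in different coordinates are orthogonal, so the total error is at most $\alpha$. The entropy is at most $Cd+C\sum_j(dv_j)^{w/2}\alpha^{-w}$. Since one ball suffices for $\alpha\ge2R$, and $R\le\sqrt d$,
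\begin{equation}\label{ent2}
\text{the $L_2(P)$ entropy of $\bar\cK$ at radius $\alpha$ is at most }Cd(\sqrt d/\alpha)^w .
\end{equation}

\paragraph{Bounding the sup norm entropy.}
Consider the norm $\max_j\|h_j\|_{L_\infty(P)}$. We claim that the entropy of $\bar\cK$ at radius $\gamma\ge n^{-4-2/w}$ is at most $B\gamma^{-p}$, where
\begin{equation}\label{entinf}
(p,B)=\begin{cases}
\big(2-w,\ Cd^wR^{2-2w}\log n\big)&\text{in the TV case},\\
\big(\max(w,1),\ CdD^{p-1}\log^2n\big)&\text{in general}.
\end{cases}
\end{equation}
Note that $1\le p<2$. Centering at most doubles distances, so it suffices to cover $\cK$. We may assume $\gamma\le T$.

In the general case, let $v_j=\lfloor u_j/\gamma\rfloor$. By \eqref{u},
$$
\sum_jv_j\le\sum_jv_j^p\le C\big(dD^{p-1}+d^{1-p/2}R^p\big)\gamma^{-p}\le CdD^{p-1}\gamma^{-p}.
$$
The log number of such vectors is at most $\log(d+1)$ times the right side. Replace $h_j$ by zero if $v_j=0$. Otherwise $h_j\in2v_j\gamma\cB$, which by \eqref{fat} has entropy at most $Cv_j^p\log^2n$. Summing over $j$ proves the claim.

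In the TV case, cut $[0,1]$ into $M=\lceil(d\gamma/R^2)^w\rceil$ equal cells. Write $h_j=q_j+e_j$, where $q_j$ is the Lebesgue $L_2$ projection onto piecewise polynomials of degree $k$. Taylor expansion on each cell gives $\|e_j\|_\infty+\TV(e_j)\le CM^{-k}J(h_j)$.

To approximate $e_j$, scan the support of $P_j$ from left to right, starting with the value zero. Whenever the error exceeds $\gamma/2$, jump to the multiple of $\gamma/4$ nearest to $e_j$. Over all $j$, this takes at most $CdM^{-k}/\gamma$ jumps.

To approximate $q_j$, replace it by zero on cells where $|q_j|\le\gamma/2$, and round its coefficients on the other cells. On each of the latter $\int q_j^2\ge\gamma^2/(CM)$, so there are at most $\min(dM,CMR^2/\gamma^2)$ of them in total.

If $d\gamma\ge R^2$, both counts are at most $Cd^wR^{2-2w}\gamma^{w-2}$. Otherwise $M=1$ and $\gamma\le1$, and their sum is at most $Cd/\gamma\le Cd^wR^{2-2w}\gamma^{w-2}$. Each jump or retained cell is specified by $O(\log n)$ bits, including its coordinate $j$. This proves \eqref{entinf}.

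\paragraph{Checking the choice of radius.}
We show that
$$
\kappa=\frac{(Bd^{p-1}T^{2-p}+T^2)\log n}{nR^2}
$$
can be made arbitrarily small by the choice of $C_0$ and $n_0$.

In the TV case, put $z=d\log^2n/n$. Using $D^2\le D^wd^{2k+1}$, we find
$$
\kappa\le CzR^{-w}+Cz(D^w/R^2)^{1/(2k+1)}+C\log n/n .
$$
The second term is small since $R^2\ge C_0D^wz^{2k+1}$. The first is small since $z^{2k+2}\le\varrho_D^2$. To see this, use the second term of \eqref{rho} if $z\le1$. If $z>1$, then $d\ge\log^{4k+4}n$ and the first term of \eqref{rho} suffices.

In the general case, put $z=d^p\log^3n/n$. If $R\le D$, then $\kappa\le CDz/R^2\le C/C_0$. If $R>D$, then $D=1$ and $\kappa\le CzR^{-p}+C\log n/n$. There are three possibilities. If $z\le1$, then $zR^{-p}\le C_0^{-1/2}$. If $z>1$ and $p=w$, then $d\ge n^{1/3}$ and $zR^{-p}\le d^{w/2-1}\log^3n$. If $z>1$ and $p=1>w$, then $d>n/\log^3n$, so $R\ge n^{1/3}$ while $z\le\log^3n$. In each case $\kappa$ is small.

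\paragraph{Chaining.}
For $l\ge0$, put
$$
H_l=2^l\log n,\qquad\alpha_l=\min\big\{R,\sqrt d(d/H_l)^{1/w}\big\},\qquad\beta_l=\min\big\{T,(B/H_l)^{1/p}\big\}.
$$
Stop at the first level $l_*=O(\log n)$ with $\beta_{l_*}\le n^{-3-2/w}$. Intersect the covers from \eqref{ent2} and \eqref{entinf}, and pick a point in each nonempty cell. This gives maps $\pi_l:\bar\cK\to\bar\cK$, taking at most $e^{2H_l}$ values, that move points by at most $C\alpha_l$ and $C\beta_l$ in the two norms. Let $\pi_{-1}=0$.

Apply Lemma \ref{lem:link} with $x=9H_l$ to each of the at most $e^{3H_l}$ pairs $(\pi_l\bar h,\pi_{l-1}\bar h)$. Use parameters $(C\alpha_l,C\beta_l)$ for $l\ge1$, and $(2R,T)$ for $l=0$. The total failure probability is at most $n^{-3}$.

We next sum the resulting quantities $\Lambda_l$. First, $\Lambda_0\le CR^2\sqrt\kappa$. Since $w,p<2$, geometric summation gives
$$
\sum_l\alpha_l\sqrt{\frac{H_l}n}\le CR\sqrt{\frac dn\Big(\frac{\sqrt d}R\Big)^w}\le CRC_0^{-w/4},\qquad
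\sum_l\beta_l\sqrt{\frac{H_l}n}\le C\sqrt{\frac{BT^{2-p}}n}\le CR\sqrt\kappa .
$$
In the minimum in $\Lambda_l$, bound $\beta_l$ by $(B/H_l)^{1/p}$. The two entries are then proportional to $H_l^{1-1/p}$ and $H_l^{1/2-1/p}$. They cross at $H_l\asymp ndR^2/T^2$, where they are at most $CR^2(\kappa/\log n)^{1/p}$. For $p>1$ the sum is geometric on both sides of the crossing. For $p=1$ it has $O(\log n)$ terms. Altogether,
$$
\sum_l\Lambda_l\le\eta R^2,\qquad\eta=C\big(C_0^{-w/4}+\sqrt\kappa\big).
$$
On the support of $P$, we have $|\bar h-\pi_{l_*}\bar h|\le Cn^{-2-2/w}$. Since $T\le Cn$, this last link changes $F^2$ by at most $CR^2/n$.

Let $Z=\sup_{\bar\cK}|(Q_n-P)F(\bar h)^2|$, which is at most $T^2$. Every link has $Q_nU^2\le8R^2+4Z$. Hence $Z\le C\eta(R^2+Z)+CR^2/n$. Taking $\eta$ small, we conclude that
\begin{equation}\label{chain}
Z\le R^2/100,\qquad\sup_{\bar\cK}|Q_n\bar h|\le R/100 .
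\end{equation}

\paragraph{Removing the localization.}
By \eqref{ghost}, \eqref{bias} and \eqref{chain}, every $h\in\cK$ has $|Q_nh|\le R/10$, and $\|h\|_n^2\ge0.9R^2$ whenever $\|h\|_2=R$. Write $f=b+h$, with $b=Qf$. If $\|h\|_2\ge R$, scaling $h$ down to norm $R$ gives
$$
\|f\|_n^2\ge b^2-0.2|b|\|h\|_2+0.9\|h\|_2^2\ge0.8\|f\|_2^2 .
$$
Otherwise $|b|\le\|f\|_n+R/10$, so $\|f\|_2^2\le2\|f\|_n^2+2R^2$. This proves the first inequality in \eqref{compare}.

When $d=1$, clipping is never active. So \eqref{ghost}, \eqref{chain} and scaling also give $\|g\|_n^2\le2\|g\|_2^2+C\varrho_*^2J(g)^2$ for all centered $g$, where $\varrho_*$ is \eqref{rho} at $d=D=1$. Apply this to each coordinate and sum. The second inequality follows, since $\sum_jJ(f_j)^2\le dD$ and $dD\varrho_*^2\le C\varrho_D^2$. The total failure probability is at most $C(d+1)n^{-3}\le1/n$. \qed

\subsection{Proofs of Theorems \ref{thm:con} and \ref{thm:pen}}\label{app:main}

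\paragraph{Bounding the noise.}
As in ST, we treat the coordinates separately. We may assume $\sigma>0$, since otherwise $\epsilon=0$. Condition on inputs for which \eqref{compare} holds, and define
$$
Z_j=\sup_{g\in\cB}\frac{\sqrt n\,|\langle\epsilon,g(X_j)\rangle_n|}{\sigma\|g(X_j)\|_n^{1-w/2}} .
$$
By the tail form of Dudley's bound, the supremum of the numerator over $\|g\|_n\le2^{-l}$ exceeds $C\sigma(2^{-l(1-w/2)}+2^{-l}x)$ with probability at most $2e^{-x^2}$. Taking $x=t2^{lw/2}$ and summing over $l\ge0$ gives $\P(Z_j>t)\le Ce^{-t^2/C}$; this is the peeling argument of van de Geer (2000). With $q=4/(2-w)$, the average $\bar Z=(d^{-1}\sum_jZ_j^q)^{1/q}$ has a tail bound of the same form, because $\E\bar Z^m\le\max_j\E Z_j^m$ for $m\ge q$.

Let $\Delta\in\cA_D(C\delta)$ have empirically centered components, and put $S^2=\|\Delta\|_n^2+\delta^2\varrho_D^2$. By \eqref{compare},
\begin{equation}\label{I}
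\|\Delta\|_2^2\le2\|\Delta\|_n^2+C\delta^2\varrho_D^2 .
\end{equation}
We have $\|\Delta_j\|_n\le\|\Delta_j-Q\Delta_j\|_n$, so \eqref{compare} also gives $\sum_j\|\Delta_j\|_n^2\le CS^2$. Let $u_j=J(\Delta_j)+\|\Delta_j\|_\infty$. As $\|\Delta_j\|_\infty\le2\|\Delta_j-Q\Delta_j\|_\infty$, \eqref{sup} gives $\sum_ju_j\le C(d\delta+\sqrt dS)$. By H\"older's inequality with exponents $q,q,2/w$,
$$
\langle\epsilon,\Delta\rangle_n\le\frac\sigma{\sqrt n}\sum_jZ_j\|\Delta_j\|_n^{1-w/2}u_j^{w/2}\le C\bar Z\Big(r^{1+w/2}S^{1-w/2}+\sigma\sqrt{d/n}\,S\Big).
$$
Now $\sigma\sqrt{d/n}\le r$, because $\delta\ge\sigma/\sqrt n$. Young's inequality therefore yields
\begin{equation}\label{II}
2\langle\epsilon,\Delta\rangle_n\le\tfrac14\|\Delta\|_n^2+\cE_0,\qquad\cE_0=C(1+\bar Z^2)r^2+\delta^2\varrho_D^2 .
\end{equation}
For $c\ge c_1$, any fixed multiple of $1+\bar Z^2$ is at most $c$ with probability at least $1-e^{-c_2c}$.

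\paragraph{The constrained problem.}
Here $\Delta=\hf-\tf\in\cA_1(2\delta)$. First-order optimality and $Q_n\Delta=0$ give
$$
\|\hf-f_0\|_n^2+\|\Delta\|_n^2\le\|\tf-f_0\|_n^2+2\langle\epsilon,\Delta\rangle_n .
$$
By \eqref{II}, $\|\Delta\|_n^2\le\frac43(\|\tf-f_0\|_n^2+\cE_0)$. Combining this with \eqref{I} and $\|\hf-f_0\|_2^2\le2\|\tf-f_0\|_2^2+2\|\Delta\|_2^2$ proves \eqref{new}.

\paragraph{The penalized problem.}
Work on the event $\cE_0\le\cE$. Write $J_+(f)=\sum_jJ(f_j)$, $\Delta=\hf-\tf$ and $t=\min\{1,4d\delta/J_+(\Delta)\}$, so that $t\Delta\in\cA_d(4\delta)$. By convexity, the criterion at $f_t=\tf+t\Delta$ is no larger than at $\tf$. Thus
$$
\|f_t-f_0\|_n^2+\frac{2\lambda}nJ_+(f_t)\le3\cE+2\langle\epsilon,t\Delta\rangle_n .
$$
We have $\|f_t-f_0\|_n^2\ge\frac12\|t\Delta\|_n^2-\cE$ and $J_+(f_t)\ge J_+(t\Delta)-d\delta$. With \eqref{II}, this gives
$$
\tfrac14\|t\Delta\|_n^2+\frac{2\lambda}nJ_+(t\Delta)\le7\cE .
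$$
Hence $J_+(t\Delta)\le3.5\,d\delta$, which forces $t=1$. So $\|\Delta\|_n^2\le28\cE$, and \eqref{I} completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:tf}}\label{app:tf}

We may take each $f_{0j}$ to be empirically centered. For unrestricted $\cS_j$, set $\tf=f_0$ in the two theorems.

For trend filtering, fix a coordinate with sorted inputs $t^1<\cdots<t^n$. The space $\cH_j$ is spanned by the polynomials of degree $k$ and the functions $1\{x>t^{s+k}\}\prod_{l=1}^k(x-t^{s+l})$, $1\le s<n-k$. It follows that $f\in\cH_j$ equals, on $(t^{s+k-1},t^{s+k}]$, the polynomial $p_s$ interpolating it at $t^s,\ldots,t^{s+k}$. The first and last pieces extend to the boundary (see Tibshirani 2022). In terms of divided differences, $p_s^{(k)}=k!f[t^s,\ldots,t^{s+k}]$, and the trend filtering penalty is $J(f)=\sum_s|p_{s+1}^{(k)}-p_s^{(k)}|$.

\paragraph{Interpolating by falling factorials.}
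Let $f\in\cH_j$ interpolate $g$ at the inputs. By the Hermite--Genocchi formula, $p_s^{(k)}=\E g^{(k)}(\sum_{l=0}^k\zeta_lt^{s+l})$, with $\zeta$ uniform on the simplex. The argument of $g^{(k)}$ increases with $s$, so $J(f)\le\TV(g^{(k)})$.

Let $W$ be the largest spacing over all coordinates, including the boundary gaps. A union bound over intervals gives $W\le C\log n/n$ with probability at least $1-1/n$. Newton's remainder formula gives $|g(x)-p_s(x)|\le|I|^k\TV(g^{(k)};I)$, where $I$ is the smallest interval containing $x,t^s,\ldots,t^{s+k}$. Therefore $|f-g|$ has supremum at most $CW^k\TV(g^{(k)})$ and integral at most $CW^{k+1}\TV(g^{(k)})$. For $g\in\cA_D(C\delta)$ and its componentwise interpolant $f$, separating variance and squared mean gives
\begin{equation}\label{interp}
\|f-g\|_2^2\le C\delta^2\big(dDW^{2k+1}+d^2W^{2k+2}\big)\le C\delta^2\varrho_D^2 .
\end{equation}

\paragraph{Interpolating in the other direction.}
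Let $N_s$ be the degree $k$ B-spline with knots $t^s,\ldots,t^{s+k+1}$, in the partition of unity normalization. De Boor (1976) constructs functions $\eta_s$ with $\int\eta_sN_{s'}=1\{s=s'\}$ and $\int|\eta_s|\le C$, where $C$ depends only on $k$. Given $f\in\cH_j$, set $g^{(k+1)}=\sum_s(p_{s+1}^{(k)}-p_s^{(k)})\eta_s$. By the Peano formula
$$
k!\,(t^{s+k+1}-t^s)\,g[t^s,\ldots,t^{s+k+1}]=\int N_s\,g^{(k+1)},
$$
$f$ and $g$ have the same divided differences of order $k+1$. After adding a polynomial, $g$ interpolates $f$, and $\TV(g^{(k)})\le CJ(f)$.

This construction and \eqref{interp} transfer \eqref{I} and \eqref{II} to functions with components in $\cH_j$, with the factor 2 in \eqref{I} replaced by 4. Now repeat the last two steps of Appendix \ref{app:main}, with $\tf$ the interpolant of $f_0$. It is feasible, $\|\tf-f_0\|_n=0$, and $\|\tf-f_0\|_2$ is bounded by \eqref{interp}. \qed

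\subsection{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

\paragraph{The lower bound.}
Let $\phi$ be smooth and supported in $(0,1)$, with $\int\phi=0$ and $\int\phi^2=1$. The $dM$ functions $\phi_{jl}(x)=\sqrt M\phi(Mx_j-l)$, $0\le l<M$, are orthonormal. Moreover,
\begin{equation}\label{cube}
\sum_{j,l}\theta_{jl}\phi_{jl}\in\cA_1(\delta)\quad\text{whenever}\quad\max_{j,l}|\theta_{jl}|\le\alpha:=c_0\delta M^{-(k+3/2)} .
\end{equation}
Give the coefficients independent densities $\alpha^{-1}\cos^2(\pi t/2\alpha)$ on $[-\alpha,\alpha]$, and call the joint density $\Pi$. Its Fisher information matrix is $(\pi^2/\alpha^2)I$. The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk of each coefficient below by $(n/\sigma^2+\pi^2/\alpha^2)^{-1}$. For $\sigma>0$, taking $M=\lceil(n\delta^2/\sigma^2)^{1/(2k+3)}\rceil$ gives the first term in \eqref{minimax}.

Next take $M=\lceil2n/d\rceil$, and condition on the inputs and errors. The design matrix has a kernel of dimension at least $dM/2$. Any estimator $\hat\theta$ is constant along each unit vector $v$ in this kernel. Integration by parts gives $\E[v^T(\hat\theta-\theta)\,v^T\nabla\log\Pi(\theta)]=1$, so $\E(v^T(\hat\theta-\theta))^2\ge\alpha^2/\pi^2$. Summing over an orthonormal basis of the kernel gives the second term.

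Finally take $M=n$ and $f_0=c_0\delta n^{-(k+1/2)}\sum_j\pm\phi_{j0}$, with independent fair signs. With probability at least $1/4$, no input lies in the support of $\phi_{j0}$, and the data then say nothing about the $j$th sign. This gives the third term.

\paragraph{One refinement step.}
The upper bound repeatedly corrects an estimate on fresh samples of doubling size. This is the multilevel scheme of Krieg (2019), with its linear step replaced by a nonlinear one. Let $\cM(m)$ be the right side of \eqref{minimax} at sample size $m$, plus $d\sigma^2/m$. Given an additive $f$ and $m\ge m_0d$ fresh samples, for a constant $m_0$, we construct $f'$ with
\begin{equation}\label{step}
\E\|f'-f_0\|_2^2\le2^{-(2k+3)}\|f-f_0\|_2^2+C\cM(m).
\end{equation}

In each coordinate, use the orthonormal basis of Alpert (1993). It consists of the Legendre polynomials of degree at most $k$, and of $k+1$ wavelets on each dyadic interval of length $2^{-l}$, $l\ge0$. These wavelets are bounded by $C2^{l/2}$ and orthogonal to polynomials of degree $k$. By Taylor expansion, the level $l$ coefficients of $f_{0j}$ have $\ell_1$ norm at most $C\delta2^{-l(k+1/2)}$. So the vector $\theta_l$ of all level $l$ coefficients has $\ell_1$ norm at most $\rho_l=Cd\delta2^{-l(k+1/2)}$.

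Split the fresh sample into nine blocks. For each basis function $\psi$, let $z_\psi$ be $Q(f\psi)$ plus the median of the nine block means of $(Y-f(X))\psi(X)$. Use $z_\psi$ for the polynomial coefficients of $f'$, counting the constant function once. For a small constant $\eta$ and each $l$ with $2^l\le\eta m$, use the Euclidean projection $\hat\theta_l$ of the level $l$ estimates onto the $\ell_1$ ball of radius $\rho_l$. Set the other coefficients to zero.

Let $e=f_0-f$, with centered components $e_j$, and put $v=(\sigma^2+\|e\|_2^2)/m$. For a wavelet $\psi$ in coordinate $j$, put $u_\psi=Q(e_j^2\psi^2)/m$. By independence, each block mean has variance at most $C(v+u_\psi)$. A large error in the median requires five large block errors, so $\P(|z_\psi-\theta_\psi|>t)\le C((v+u_\psi)/t^2)^5$. Consequently, for $\tau\ge0$,
$$
\E(|z_\psi-\theta_\psi|-\tau)_+^2\le C\min\{v+u_\psi,(v+u_\psi)^4/\tau^6\}\le C\min\{v,v^4/\tau^6\}+Cu_\psi .
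$$
The projection satisfies $|\hat\theta_l-\theta_l|^2\le(z_l-\theta_l)^T(\hat\theta_l-\theta_l)$. Splitting each entry of $z_l-\theta_l$ at $\tau$ gives
$$
|\hat\theta_l-\theta_l|^2\le4\rho_l\tau+\sum_{\psi\text{ at level }l}(|z_\psi-\theta_\psi|-\tau)_+^2 .
$$

If $v=0$, the retained coefficients are exact. Otherwise let $M=(\delta^2/v)^{1/(2k+3)}$. Take $\tau=0$ for $2^l\le M$, and $\tau=\sqrt v(2^l/M)^{1/4}$ for $2^l>M$. The terms without $u_\psi$ sum geometrically to at most $CdMv=Cdv^a\delta^{2-2a}$. The $u_\psi$ sum to at most $C2^l\|e\|_2^2/m$ at level $l$, and so to at most $C\eta\|e\|_2^2$ overall. Adding the polynomial coefficients and the omitted levels,
$$
\E\|f'-f_0\|_2^2\le Cdv^a\delta^{2-2a}+Cdv+C\eta\|e\|_2^2+Cd\delta^2(\eta m)^{-(2k+1)} .
$$
By Young's inequality, $d(\|e\|_2^2/m)^a\delta^{2-2a}\le\eta\|e\|_2^2+C_\eta d\delta^2(d/m)^{2k+2}$. Taking $\eta$ small and $m_0$ large proves \eqref{step}.

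\paragraph{Initializing and iterating.}
Write $f_0=q+g$, where $q$ is an additive polynomial of degree $k$, and the components of $g$ are centered and bounded by $C\delta$. Then $Qg^4\le Cd^2\delta^4$. Let $\hat q$ be the least squares additive polynomial fit to half of the sample.

For $k\ge1$, Carbery and Wright (2001) give $Q(|u|\le t\|u\|_2)\le Ct^{1/k}$ for every nonzero polynomial $u$ of degree at most $k$. Under this small-ball condition, Mourtada (2022, Theorem 4) shows that the least eigenvalue $\nu$ of the empirical Gram matrix of orthonormal features satisfies $\P(\nu\le t)\le(Ct)^{c_0n}$, once the sample size exceeds a constant times the number of features. Thus $\E\nu^{-2}\le C$. For $k=0$, $\nu=1$.

On the half sample, $\hat q-q$ is the projection of $g+\epsilon$ onto a space of dimension at most $kd+1$. Hence
$$
\E\|\hat q-q\|_2^2\le C(\E\nu^{-2})^{1/2}\big((Qg^4)^{1/2}+d\sigma^2/n\big),
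$$
and so $\E\|\hat q-f_0\|_2^2\le Cd\delta^2$.

Starting from $\hat q$, apply \eqref{step} with $m=2^sm_0d$ for $s=1,\ldots,S$, where $S$ is the largest index with $2^Sm_0d\le n/4$. This uses at most the other half of the sample. Since $\cM(m/2)\le2^{2k+2}\cM(m)$, the final risk is at most $C(d/n)^{2k+3}d\delta^2+C\cM(n)\le C\cM(n)$. The extra term $d\sigma^2/n$ is at most the first term of \eqref{minimax}, because $\sigma^2/n\le\delta^2$. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

For (a), take $\delta=1$ and $M=\lceil2n/d\rceil$ in \eqref{cube}, and intersect the cube with the kernel of the design matrix. An extreme point of the intersection has at least $dM-n\ge dM/2$ coordinates equal to $\pm\alpha$.

For the other parts, we place a bump in the first component and cancel it at the inputs using the remaining components. Let $\varphi$ be smooth and supported in $(-1/2,1/2)$, with $\varphi(0)=1$ and $\int\varphi=0$. For $\omega\le1$, let $\varphi_\omega$ be the 1-periodic extension of $\varphi(\cdot/\omega)$. Put $h_1=\omega^k\varphi_\omega$ and $y^i=h_1(X_1^i)$. Then $J(h_1)\le C$ and $\E\sum_i|y^i|\le Cn\omega^{k+1}$. Whatever the other components are, $\|h\|_2^2\ge\|h_1\|_2^2\asymp\omega^{2k+1}$.

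For (b), take $\omega=\eta d/n$ with $\eta$ small, and for $j\ge2$ set
$$
h_j=-\frac1{d-1}\sum_iy^i\varphi_\omega(\cdot-X_j^i).
$$
Every $J(h_j)$, $j\ge2$, is at most $C\omega^{-k}\sum_i|y^i|/d$, which has bounded mean. In $h(X^l)$, the terms with $i=l$ cancel $y^l$. Given the first coordinates, the other terms are centered and uncorrelated. Hence $\E\|h\|_n^2\le C(n\omega/d)\|h_1\|_2^2=C\eta\|h_1\|_2^2$. Take $\eta$ to be a small multiple of $1/A$, apply Markov's inequality, and divide $h$ by a constant.

For (c), take $\omega=d^{1/(k+1)}/n$. Let $S_i$ be the set of $j\ge2$ for which no other $X_j^l$ is within circular distance $1/n$ of $X_j^i$. These events are independent over $j$, and their probabilities are bounded below. For $d\ge d_0$, a Chernoff bound shows that $|S_i|\ge c_0d$ for all $i$ with $y^i\ne0$, except with probability at most $n\omega e^{-c_0d}\le1/4$. Set
$$
h_j=-\sum_{i:\,j\in S_i}\frac{y^i}{|S_i|}\varphi_{1/n}(\cdot-X_j^i).
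$$
Then $h$ vanishes at every input. Also $J(h_j)\le Cn^k\sum_i|y^i|/d$ for $j\ge2$, and this bound has bounded mean. Markov's inequality and rescaling finish the proof. \qed

\end{document}
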